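\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\At}{\tilde{A}}

\begin{document}
\title{DMI-Clustering Meets Planted Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a large crowd answers several multi-choice questions, misreporting acts on the answer distributions as one affine map. Kong's Determinant MaxImization (DMI)-clustering aggregates such answers robustly: its optimum is legal, affine-invariant and linearly-partitioned. However, it was known to be tractable only when the number of clusters $k$, which is the affine dimension of the data plus one, is a constant. We give a deterministic algorithm that runs in polynomial time for all $k$. Its output is legal, exactly affine-invariant and induced by a linear partition, and its DMI-score is within a factor $(128k^{1/4})^k$ of the maximum. We then show that the exponent $1/4$ is optimal under the standard planted clique conjecture: for every $\varepsilon>0$, no randomized polynomial time algorithm finds a clustering within a factor $k^{(1/4-\varepsilon)k}$ of the maximum. Under this conjecture, DMI-clustering is thus harder than determinant maximization under matroid constraints, which has $2^{O(k)}$-approximations. We also show that exact DMI-clustering is NP-hard.
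\end{abstract}

\section{Introduction}

Suppose that a crowd labels a set of items and nobody can check the labels. Plurality vote fails if many people give a default answer, and the ``surprisingly popular'' rule \cite{PSM} can be misled by more general strategies. Kong \cite{Kong} observed that if each task is represented by its answer distribution, then a large crowd's strategies move all of these points by the same affine map. A clustering rule that ignores such maps therefore ignores the strategies.

Kong's rule, DMI-clustering, splits $n$ points of affine dimension $k-1$ into $k$ clusters. It appends a coordinate $1$ to each point and maximizes the \emph{DMI-score}, the absolute determinant of the $k$ cluster sums. The main theorem of \cite{Kong} says that the maximizer is legal (it recovers noiseless clusters), affine-invariant and linearly-partitioned. The last property leads to an enumeration of $O(n^{k(k-1)(k+1)})$ partitions, and to a heuristic, k-cofactors, for which no bound on the running time or the score is given.

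\begin{example}
In information elicitation, $k$ is typically the number of options. For a question with three options the exponent above is $24$. For an image labeling task with one hundred classes it is $999{,}900$.
\end{example}

It is natural to ask how much of the theorem can be achieved in time polynomial in both $n$ and $k$. Since the score is a $k$-dimensional volume, the meaningful quantity is the loss per dimension, that is, the $k$-th root of the approximation factor. We show that, under the planted clique conjecture, the best possible loss is $k^{1/4+o(1)}$.

\paragraph{Our results}
\begin{description}
\item[Any dimension \& Affine-invariance] We give a deterministic polynomial time algorithm, k-prices, which is legal and affine-invariant, outputs a linear partition, and loses at most $128k^{1/4}$ per dimension (Theorem~\ref{thm:main}). It needs no assumption on the data.
\item[Hardness \& Planted clique] Exact DMI-clustering is NP-hard. Under the planted clique conjecture, no polynomial time algorithm, affine-invariant or not, loses only $k^{1/4-\varepsilon}$ per dimension (Theorem~\ref{thm:hard}).
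\end{description}

The algorithm collects overlapping fractional clusters, each of which doubles a determinant, and raises the price of a point whenever the point is used. When no cluster is worth its price, the prices certify an upper bound on the optimum. The hard instances consist of entrywise products of pairs of rows of an adjacency matrix. This turns a clique of size nearly $\sqrt k$ into a cluster of size nearly $k$. The products are far from independent, and the main work is to show that they contain no accidental clusters.

\subsection{Related Work}

DMI-clustering \cite{Kong} grew out of the DMI-Mechanism for peer prediction \cite{Kong20}. We know of no earlier approximation guarantee or hardness result for it when $k$ grows.

The problem is a vector partition problem. Hwang, Onn and Rothblum \cite{HOR} and Onn and Schulman \cite{OS} maximize convex functions of the cluster sums by enumerating the vertices of the partition polytope, which takes polynomial time when the dimension and the number of parts are fixed. We use the same polytope, but only walk to one vertex, in the manner of pipage rounding \cite{AS}.

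Another line of work \emph{selects} vectors in $\mathbb R^k$ to maximize $\det\sum_iv_iv_i^\top$. There, $2^{O(k)}$-approximations are known for cardinality constraints \cite{Nik} and, very recently, for partition matroids \cite{BX,SV} and all matroids \cite{Lad}. In DMI-clustering the vectors of a cluster are added before the determinant is taken. Our lower bound shows that this changes the approximability.

The closest algorithmic idea comes from the $2\to q$ norm. Guth, Maldague and Urschel \cite{GMU} use the data points as test directions, and Hopkins and Tiegel \cite{HT} obtain a $d^{1/4-1/(2q)}$-approximation in dimension $d$. We also test directions given by data points. Unlike these works, we need $k$ disjoint clusters whose sums jointly span a large volume. Our normalization is the $\ell_1$ Lewis weight iteration of Cohen and Peng \cite{CP}, and our prices are in the spirit of multiplicative weights for packing \cite{GK}.

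On the hardness side, Kothari, Vempala, Wein and Xu \cite{KVWX} show that recovering many planted cliques is hard by hiding one unknown clique among cliques planted by the reduction. We borrow this idea. Random sign flips and subsampling of vertices appear in the reduction of Berthet and Rigollet \cite{BR}, and taking products is a familiar way to amplify a gap \cite{BS}. To analyze the products we use Maurey's sampling argument \cite{Pis}.

\section{DMI-Clustering in Any Dimension}

This section presents k-prices, states its properties and their consequence for information elicitation, and then gives the proofs.

\paragraph{Setting} The data points are the rows of $A\in\mathbb Q^{n\times d}$. Let $k$ be the rank of $[A\ \one]$. We assume $k\ge2$, since otherwise all points are equal. Let the columns of $\At\in\mathbb Q^{n\times k}$ be a basis of the column space of $[A\ \one]$, and let $a_i^\top$ be the rows of $\At$. There is a vector $y$ with $a_i^\top y=1$ for all $i$, so $a_i\neq0$. A clustering is a matrix $C\in\{0,1\}^{n\times k}$ with one $1$ in each row. Its DMI-score is $|\det(C^\top\At)|$, and $\OPT$ is the largest score. A change of basis multiplies all scores by the same number. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\pi(S)=\sum_{i\in S}\pi_i$.

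\begin{definition}[Fractional clusters]
We view the columns of a matrix $F\in\mathbb Q^{n\times q}$ as signed fractional clusters. The \emph{load} of $F$ is the largest $\ell_1$-norm of a row. The \emph{sum} of a column $f$ is $v=\At^\top f$, and $\Sigma(F)=\At^\top FF^\top\At$ is the total of $vv^\top$ over all columns.
\end{definition}

An \emph{inverse root} of a rational matrix $G\succ0$ is a rational symmetric matrix $B\succ0$ with $\frac12G^{-1}\preceq B^2\preceq G^{-1}$. One can be computed in deterministic polynomial time by approximating $G^{-1/2}$.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{$A\in\mathbb Q^{n\times d}$}
\KwOut{a clustering $C$ and a matrix $D\in\mathbb Q^{k\times k}$}
Let $\At$ be the reduced column echelon basis of the column space of $[A\ \one]$\;
Change the basis and compute weights $w_i$ by Lemma~\ref{lem:weights}\;
Let $F\in\mathbb Q^{n\times k}$ have rows $a_i^\top/(w_i\lceil\sqrt k\,\rceil)$, and set all capacities $r_i=1$\;
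\While{true}{
Let $B$ be an inverse root of $\Sigma(F)$\;
Set prices $\pi_i=w_i/r_i$ and gains $g_{ij}=r_i\,a_i^\top Ba_j/w_j$\;
\lIf{$\sum_i(g_{ij}-\pi_i)_+\le2$ for all $j$}{leave the loop}
Take the first $j$ that violates this, $S=\{i:g_{ij}>\pi_i\}$ and $h=\lceil\pi(S)\rceil+1$\;
Append to $F$ the column $f$ with $f_i=r_i/h$ on $S$ and $0$ elsewhere, and set $r\leftarrow r-f$\;
}
Round $F$ to $(C,D)$ by Lemma~\ref{lem:round}\;
\caption{\textbf{k-prices}}
\end{algorithm}

\begin{theorem}\label{thm:main}
The algorithm k-prices is deterministic and runs in time polynomial in the encoding length of $A$. It is
\begin{description}
\item[Legal] if $A$ has exactly $k$ distinct rows, the clusters are the groups of equal rows;
\item[Affine-invariant] $A$ and $AT+\one b^\top$ give the same $C$ for every rational invertible $T$ and rational $b$;
\item[Linearly-partitioned] row $i$ of $\At D$ has a unique largest entry, whose index is the cluster of $i$;
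\item[Approximately optimal] $|\det(C^\top\At)|\ge(128k^{1/4})^{-k}\,\OPT$.
\end{description}
\end{theorem}

For a local maximum, \cite{Kong} obtains a linear partition, possibly with ties, from the particular matrix $(C^\top\At)^{-1}$. Our $D$ need not be this matrix, and we do not claim that $C$ is a local maximum.

In the multi-task model of \cite{Kong}, the rows of $A$ are the tasks' honest answer distributions. With infinitely many agents whose average strategy matrix is $\bar S$, the observed matrix is $A\bar S$. Taking $T=\bar S$ gives the following.

\begin{corollary}[Multi-task aggregation]
For any number of options, k-prices aggregates the answers in polynomial time with the guarantee above. Its result is the same for every invertible $\bar S$.
\end{corollary}

We first supply the two subroutines.

\begin{lemma}[Weights]\label{lem:weights}
In polynomial time we can find a basis and rational weights with $\|a_i\|\le w_i$, $\sum_iw_i\le2k$ and $\det\sum_ia_ia_i^\top/w_i\ge4^{-k}$.
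\end{lemma}

\begin{proof}
Write $G(w)=\sum_ia_ia_i^\top/w_i$ and start from $w_i=1/n$. Given $w$ with $\sum_iw_i\le2k$, let $w'_i$ be $(a_i^\top G(w)^{-1}a_i)^{1/2}$ rounded up to a multiple of $1/n$. Since $\sum_ia_i^\top G(w)^{-1}a_i/w_i=k$, Cauchy--Schwarz gives $\sum_iw_i'\le1+\sqrt2k\le2k$. Replace $w$ by $w'$ as long as $\det G(w')<\frac12\det G(w)$. All weights lie in $[1/n,2k]$, so this happens at most $k\log_2(2kn)$ times. At the end, let $P$ be an inverse root of $G(w)$. Then $\|Pa_i\|\le w'_i$ and $\det(PG(w')P)\ge2^{-k-1}\ge4^{-k}$. We return the basis $\At P$ and the weights $w'$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
Let $F$ have load at most $\rho$, with $\Sigma(F)$ invertible. In polynomial time we can find a pair $(C,D)$ that is linearly-partitioned as in Theorem~\ref{thm:main} and satisfies
\[|\det(C^\top\At)|\ge(4\rho)^{-k}\sqrt{\det\Sigma(F)}.\]
\end{lemma}

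\begin{proof}
\emph{Step 1: merge.} Suppose that $F$ has $q>k$ columns, and write $\Sigma=\Sigma(F)$. The $q$ numbers $v^\top\Sigma^{-1}v$ add up to $k$. So the two smallest, $\alpha$ and $\alpha'$, satisfy $\alpha\alpha'\le k^2/q^2$. Replace their columns $f,f'$ by the single column $f\pm f'$. This does not increase the load, and it adds $\pm(vv'^\top+v'v^\top)$ to $\Sigma$. The determinant is multiplied by $(1\pm v^\top\Sigma^{-1}v')^2-\alpha\alpha'$, which is at least $1-k^2/q^2$ for one of the signs. Since
\[\prod_{q>k}\Big(1-\frac{k^2}{q^2}\Big)=\binom{2k}{k}^{-1}\ge4^{-k},\]
we reach $k$ columns with $|\det(F^\top\At)|$ at least $2^{-k}$ times the original $\sqrt{\det\Sigma}$.

\emph{Step 2: remove signs.} For each column in turn, write $f=f^+-f^-$ and keep the part that gives the larger absolute determinant. Each column loses a factor of at most $2$. After dividing by $\rho$, the matrix $F$ is nonnegative, has row sums at most $1$, and meets the claimed bound. The remaining steps lose nothing.

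\emph{Step 3: fill the rows.} Let $M=F^\top\At$ and $s=My=F^\top\one\ge0$. Adding $\beta\ge0$ to $F_{ic}$ multiplies $\det M$ by $1+\beta a_i^\top M^{-1}e_c$. Since $\sum_cs_c\,a_i^\top M^{-1}e_c=a_i^\top y=1$, this factor is at least $1$ for some $c$. So we can raise the row sums to $1$, one row at a time.

\emph{Step 4: walk to a vertex.} Now $M$ lies in the polytope
\[\mathcal P=\{F^\top\At:F\ge0,\ F\one=\one\}=\sum_i\operatorname{conv}\{e_ca_i^\top:c\in[k]\}.\]
Every face of this Minkowski sum is a sum of faces of the summands. So if $M$ is not a vertex, it is interior to a chord of $\mathcal P$ in some direction $(e_c-e_{c'})a_i^\top$. We find such a chord by linear programming. The direction has rank one, so the determinant is affine on the chord, and we can move to an endpoint without decreasing $|\det M|$. The smallest face containing $M$ then drops in dimension, so there are at most $k^2$ moves. Each move intersects a line with a facet hyperplane of polynomial encoding length. It therefore multiplies the common denominator of $M$ by an integer of polynomial length.

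The final vertex is the unique maximizer over $\mathcal P$ of some function $\tr(MD)=\sum_{i,c}F_{ic}(\At D)_{ic}$. As $a_i\ne0$, a tie for the largest entry in row $i$ of $\At D$ would give two maximizers. So there is no tie, and the only $F$ representing the vertex is the clustering $C$ induced by $D$. We find $C$, and then a suitable $D$, by linear programming.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the running time. The initial $F$ has load at most $1$, and Lemma~\ref{lem:weights} gives $\det\Sigma(F)\ge16^{-k}\lceil\sqrt k\,\rceil^{-2k}\ge(32k)^{-k}$. Since $h\ge2$, capacities stay positive. Hence the load is always at most $2$.

Consider a round that appends a column with sum $v$. Then
\[\|Bv\|\ge\frac{v^\top Ba_j}{w_j}=\frac1h\sum_{i\in S}g_{ij}>\frac{\pi(S)+2}{h}\ge1.\]
So $v^\top\Sigma^{-1}v\ge1$, and $\det\Sigma$ at least doubles. The prices in $S$ are multiplied by $h/(h-1)$, so the total price rises by $\pi(S)/(h-1)\le1$. After $\tau$ rounds,
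\begin{equation}\label{eq:rounds}
\det\Sigma\ge2^\tau(32k)^{-k},\qquad \pi([n])\le2k+\tau.
\end{equation}
On the other hand, the norms of the column sums total at most $2\sum_iw_i\le4k$. Thus $\tr\Sigma\le16k^2$ and $\det\Sigma\le(16k)^k$, which gives $\tau\le k\log_2(512k^2)$. Each capacity is a product of at most $\tau$ factors $1-1/h$ with integers $h\le2k+\tau+2$. So all numbers have polynomial length.

We then bound $\OPT$. Use the final $B$, $r$, $\pi$ and $g$. The stopping condition gives $\sum_{i\in S}(g_{ij})_+\le2+\pi(S)$ for every $j$ and every $S\subseteq[n]$. Let $v_S=\sum_{i\in S}a_i$. Since $B$ is symmetric, we can charge each pair to its member of smaller capacity:
\begin{align*}
v_S^\top Bv_S&\le2\sum_{j\in S}\ \sum_{i\in S:\,r_i\ge r_j}(a_i^\top Ba_j)_+
\le2\sum_{j\in S}\frac{w_j}{r_j}\sum_{i\in S}(g_{ij})_+\\
&\le2\pi(S)(2+\pi(S))\le2(1+\pi(S))^2.
\end{align*}
Let $S_1,\dots,S_k$ be an optimal clustering, let $M$ have rows $v_{S_c}^\top$, and put $x=\tau/k$. By Hadamard's inequality, the AM--GM inequality and \eqref{eq:rounds},
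\[\OPT^2\det B=\det(MBM^\top)\le\prod_c2(1+\pi(S_c))^2\le2^k(3+x)^{2k}.\]
Let $\sigma=(\det\Sigma)^{1/(2k)}$. Then $\det B\ge2^{-k/2}\sigma^{-k}$, so $\OPT^{1/k}\le2^{3/4}(3+x)\sqrt\sigma$. By Lemma~\ref{lem:round} the output has score at least $(\sigma/8)^k$. By \eqref{eq:rounds}, $\sqrt\sigma\ge2^{x/4}(32k)^{-1/4}$. So the loss per dimension is at most
\[\frac{8\cdot2^{3/4}(3+x)}{\sqrt\sigma}\le32k^{1/4}(3+x)2^{-x/4}\le128k^{1/4}.\]

Finally, we check the other three properties. The linear partition comes from Lemma~\ref{lem:round}. It has no ties, so equal points share a cluster. The score is nonzero, so no cluster is empty. These two facts give legality. The first line of the algorithm depends only on the column space of $[A\ \one]$, which invertible affine maps preserve, and the rest is deterministic. This gives affine-invariance.
\end{proof}

\section{Hardness \& Planted Clique}

This section shows that the exponent in Theorem~\ref{thm:main} cannot be improved unless planted cliques can be detected below the square root threshold.

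\paragraph{Setting} The planted clique conjecture (see \cite[Conjecture 2.6]{KVWX}) concerns two distributions: $G(N,1/2)$, and $G(N,1/2)$ with a clique added on $\lceil N^{1/2-\delta}\rceil$ random vertices. It says that for every fixed $\delta\in(0,1/2)$, no randomized polynomial time test distinguishes them with error probability $o(1)$.

\begin{theorem}\label{thm:hard}
DMI-clustering is
\begin{description}
\item[Hard to solve] finding a clustering of score $\OPT$ is NP-hard;
\item[Hard to approximate] under the planted clique conjecture, for every $\varepsilon\in(0,1/4)$, no randomized polynomial time algorithm finds, with probability at least $2/3$ on every input with sufficiently large $k$, a clustering of score at least $k^{-(1/4-\varepsilon)k}\,\OPT$.
\end{description}
\end{theorem}

The theorem also holds when the points are answer distributions. Indeed, we can shift and scale the data to be nonnegative with row sums at most $1$, and append a column that completes each row sum to $1$. This leaves the column space of $[A\ \one]$ unchanged.

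We use the following published results.
\begin{itemize}
\item \emph{Matrix Bernstein} \cite{Tro}, in a special case. If a matrix has at most $m$ rows and columns, and independent symmetric entries in $\{0,\pm1\}$ that are nonzero with probability $t/m$, then its norm exceeds $x$ with probability at most $2m\exp(-x^2/(2t+2x/3))$.
\item \emph{Matrix Chernoff} \cite{Tro}, in a special case. If $b_1,\dots,b_m\in\mathbb R^s$ are independent, $\E b_\ell b_\ell^\top=\mathrm{Id}$ and $\|b_\ell\|^2\le m$, then $\Pr[\|\sum_\ell b_\ell b_\ell^\top\|\ge xm]\le s(e/x)^x$ for $x\ge e$.
\item \emph{Urn sampling} \cite{DF}. For an urn with $N$ balls of two colors, the color sequences of $M$ draws with and without replacement are within total variation distance $4M/N$.
\end{itemize}

\subsection{A Planted Model with Many Clusters}

\paragraph{Model} Fix $\delta\in(0,1/28)$, let $m\to\infty$, and let $p$ satisfy $t:=pm=m^{1/2-\delta+o(1)}$. Put
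\[L=\lceil\ln m\rceil,\qquad\mu=\frac1{2L},\qquad d=\lfloor m/L\rfloor,\qquad k=d+1.\]
We write $a\lesssim b$ for $a\le L^{O(1)}b$, and ``w.h.p.'' for probability $1-o(1)$.

Take disjoint vertex sets $I,J,T$ of sizes $m,m,d$. For each index $c\in[m]$, form $K_c\subseteq I\cup J\cup T$ by including each vertex independently with probability $p$. Call its three parts $I_c,J_c,T_c$. Let $Z_{ic}$ for $i\in I_c$, $Z'_{jc}$ for $j\in J_c$, and $W_{c\ell},W'_{c\ell}$ for $\ell\in T_c$ be independent uniform signs. All other entries of the $m\times m$ matrices $Z,Z'$ and the $m\times d$ matrices $W,W'$ are zero. Let $R$ be the entrywise product of $W$ and $W'$. Let $\mathcal G$ be the event that
\begin{itemize}
\item[(a)] all $|I_c|$ and $|J_c|$ are within $L\sqrt t$ of $t$, all $|T_c|\le2t$, and each vertex lies in at most $2t$ sets $K_c$;
\item[(b)] any two vertices lie in at most $L$ common sets $K_c$, and any two of the sets share at most $L$ vertices;
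\item[(c)] $\|Z\|,\|Z'\|\le L\sqrt t$.
\end{itemize}
This event holds w.h.p. Part (a) follows from Chernoff bounds. Each count in (b) is binomial with mean at most $3mp^2=m^{-2\delta+o(1)}$, so it exceeds $L$ with probability at most $(3mp^2)^L=m^{-\omega(1)}$. Matrix Bernstein gives (c), and also $\|R\|\le L\sqrt t$ w.h.p.

In the \emph{planted model} we condition on $\mathcal G$. This preserves w.h.p.\ statements and leaves the signs of $W,W'$ independent and uniform. We then draw $X,Y\in\{\pm1\}^{m\times d}$ with independent entries and means $\mu ZW$ and $\mu Z'W'$, which is possible by (b). The data are the $m^2$ points
\[(X_{i\ell}Y_{j\ell})_{\ell\in T},\qquad(i,j)\in I\times J,\]
and the $2d$ extra points $\pm e_\ell$. Scores are computed with $\At=[A\ \one]$, which has rank $k$.

For the next two lemmas, fix the sets $K_c$ and the matrices $Z,Z'$. Let $\Gamma_\ell=\{c:\ell\in T_c\}$ and
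\[x_\ell=\big((X-\mu ZW)_{\cdot\ell},\ (W_{c\ell})_{c\in\Gamma_\ell}\big),\qquad
y_\ell=\big((Y-\mu Z'W')_{\cdot\ell},\ (W'_{c\ell})_{c\in\Gamma_\ell}\big).\]
These $2d$ vectors are independent. Hoeffding's lemma, applied first given $W$ and then to $W$, gives $\E e^{\langle\theta,x_\ell\rangle}\le e^{\|\theta\|^2/2}$. So for every $\theta$ and $\lambda>0$,
\begin{equation}\label{eq:subg}
\Pr\big[|\langle\theta,x_\ell\rangle|>\sqrt\lambda\,\|\theta\|\big]\le2e^{-\lambda/2},
\end{equation}
and the same holds for $y_\ell$.

\begin{lemma}[The optimum is large]\label{lem:large}
W.h.p., $\OPT\ge m^{(5/4-5\delta/2-o(1))k}$.
\end{lemma}

\begin{proof}
For each index $c$, take the fractional cluster that gives $(i,j)$ the weight $Z_{ic}Z'_{jc}$. Add a singleton cluster for each extra point. By (b), the resulting $F$ has load at most $L$. The singletons contribute $\operatorname{diag}(2,\dots,2,2d)\succeq\mathrm{Id}$ to $\Sigma(F)$. The first $d$ coordinates of the other sums form the $m\times d$ matrix $V_{c\ell}=(Z^\top X)_{c\ell}(Z'^\top Y)_{c\ell}$.

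By (a) and (b), $(Z^\top X)_{c\ell}-\mu|I_c|W_{c\ell}=\langle\theta,x_\ell\rangle$ for a fixed $\theta$ with $\|\theta\|^2\le|I_c|+2t\mu^2L^2\le3t$. So by \eqref{eq:subg} and (a), w.h.p.\ $|(Z^\top X)_{c\ell}-\mu tW_{c\ell}|\lesssim\sqrt t$ for all $c,\ell$, and likewise for $Y$. Hence $V=\mu^2t^2R+E$ with $|E_{c\ell}|\lesssim t^{3/2}|R_{c\ell}|+t$. Thus $\|E\|_F^2\lesssim d(t^4+mt^2)$. Since $t^3\ge m^{1.3}$, this gives $\|E\|_F^2=o(d\mu^4t^5)$. So only $o(d)$ singular values of $E$ exceed $\mu^2t^{5/2}/4$.

Before any conditioning, $\E\|R^\top R-t\,\mathrm{Id}\|_F^2\le dt+d^2t^2/m=o(dt^2)$. So w.h.p.\ all but $o(d)$ singular values of $R$ are at least $\sqrt t/2$. By Weyl's inequality, all but $o(d)$ singular values of $V$ are at least $\mu^2t^{5/2}/4$. Restoring the last coordinate does not decrease them. Therefore $\sqrt{\det\Sigma(F)}\ge(\mu^2t^{5/2}/4)^{d-o(d)}$, and Lemma~\ref{lem:round} with $\rho=L$ proves the claim.
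\end{proof}

Define the noise $\xi_{ij}\in\mathbb R^d$ of a point by removing the planted signal:
\[\xi_{ij}(\ell)=X_{i\ell}Y_{j\ell}-\mu^2\sum_cZ_{ic}Z'_{jc}R_{c\ell}.\]

\begin{lemma}[No accidental clusters]\label{lem:noise}
W.h.p., every $S\subseteq I\times J$ with $|S|\le m$ satisfies $\|\sum_{(i,j)\in S}\xi_{ij}\|\lesssim m$.
\end{lemma}

\begin{proof}
For $f\in\mathbb R^{I\times J}$ put $\xi_\ell(f)=\sum_{i,j}f_{ij}\xi_{ij}(\ell)$. Let $Z_\ell,Z'_\ell$ consist of the columns of $Z,Z'$ indexed by $\Gamma_\ell$. Then
\[\xi_\ell(f)=x_\ell^\top Q_\ell(f)y_\ell,\qquad
Q_\ell(f)=\begin{bmatrix}f&\mu fZ'_\ell\\ \mu Z_\ell^\top f&\mu^2\operatorname{off}(Z_\ell^\top fZ'_\ell)\end{bmatrix},\]
where $\operatorname{off}$ sets the diagonal to zero. If $f$ is the indicator of one pair, (b) shows that $|\xi_\ell(f)|$ and $\|Q_\ell(f)\|_F$ are at most $1+\mu^2L\le2$. For every $f$, (a)--(c) and $t^2\le m$ give
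\begin{equation}\label{eq:var}
\sum_\ell\|Q_\ell(f)\|_F^2\le d\|f\|_F^2+2t\big(\|fZ'\|_F^2+\|Z^\top f\|_F^2\big)+L\|Z^\top fZ'\|_F^2\lesssim m\|f\|_F^2.
\end{equation}

Let $\lambda=14L$. Call $\ell$ \emph{exceptional} for $f$ if $|\xi_\ell(f)|>\lambda\|Q_\ell(f)\|_F$. Fix $f$ and $\ell$. Apply \eqref{eq:subg} to $y_\ell$ and each of the at most $2m$ rows of $Q_\ell(f)$, and then to $x_\ell$ and the vector $Q_\ell(f)y_\ell$. This shows that $\ell$ is exceptional with probability at most $(4m+2)e^{-\lambda/2}\le m^{-5}$. These events are independent over $\ell$. Since $\sum_{u\ge1}m^{2u}\binom du m^{-5u}=o(1)$, w.h.p.\ the following holds.
\begin{quote}
$(*)$ For every $u\ge1$, each sum of $u$ indicators of pairs, with repetitions allowed, has fewer than $u$ exceptional coordinates.
\end{quote}

Assume $(*)$. Let $f$ be the indicator of any set $S$ of size $s\in[1,m]$, and put
\[\eta_\ell=\big(|\xi_\ell(f)|-\lambda\|Q_\ell(f)\|_F\big)_+.\]
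Draw $u$ pairs from $S$ independently and uniformly, and let $\hat f$ be $s/u$ times the sum of their indicators. Both $\xi_\ell$ and $Q_\ell$ are linear in $f$. So, over this sampling,
\[\E|\xi_\ell(\hat f)-\xi_\ell(f)|^2\le4s^2/u,\qquad\E\|Q_\ell(\hat f)-Q_\ell(f)\|_F^2\le4s^2/u.\]
By Markov's inequality, with probability at least $1/2$ both deviations are at most $4s/\sqrt u$. When this happens and $\eta_\ell>8\lambda s/\sqrt u$, the coordinate $\ell$ is exceptional for $\hat f$. Being exceptional is invariant under scaling. So $(*)$ implies that fewer than $2u$ coordinates have $\eta_\ell>8\lambda s/\sqrt u$.

This holds for every $u$, and every $\eta_\ell$ is at most $2s$. Sorting the $\eta_\ell$ gives
\[\sum_\ell\eta_\ell^2\le4s^2+2\sum_{u\le d}\frac{64\lambda^2s^2}{u}\lesssim s^2.\]
With \eqref{eq:var}, we get $\sum_\ell\xi_\ell(f)^2\lesssim ms+s^2\lesssim m^2$.
\end{proof}

\begin{definition}[Exposed index]
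Given a clustering, cut the pairs in each cluster, in lexicographic order, into as few \emph{pieces} of size at most $m$ as possible. There are at most $m+k\le2m$ pieces. An index $c$ is \emph{exposed} if some piece contains at least $m^{1/2+2\delta}$ pairs of $I_c\times J_c$.
\end{definition}

\begin{lemma}[A high score exposes many indices]\label{lem:expose}
W.h.p., every clustering that exposes at most $\delta k$ indices has score at most $m^{(1+4\delta+o(1))k}$.
\end{lemma}

\begin{proof}
The points of a piece $S$ add up to $\sum_{(i,j)\in S}\xi_{ij}+\mu^2R^\top\gamma$, where $\gamma_c=\sum_{(i,j)\in S}Z_{ic}Z'_{jc}$. Write $C^\top\At=V_1+V_2$, where $V_2$ collects the last column and the terms $\mu^2\gamma_cR_{c\cdot}$ of all exposed indices. The rank of $V_2$ is at most $r=\lfloor\delta k\rfloor+1$.

For each piece, (b) gives $\sum_c|\gamma_c|\le Lm$, and unexposed indices have $|\gamma_c|<m^{1/2+2\delta}$. So the unexposed terms of the piece add up to a vector of squared norm at most
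\[\|R\|^2Lm^{3/2+2\delta}\le m^{2+\delta+o(1)}.\]
By Lemma~\ref{lem:noise}, each piece therefore contributes a vector of norm at most $m^{1+\delta}$ to its row of $V_1$. Counting the extra points too, the row norms of $V_1$ total at most $3m^{2+\delta}$. This also bounds the sum of its singular values. By Weyl's inequality,
\[\sigma_{r+j}(C^\top\At)\le\sigma_j(V_1)\le3m^{2+\delta}/j.\]
The $r$ largest singular values of $C^\top\At$ are at most $(m^2+2d)\sqrt k\le m^3$. So the score is at most $m^{3r}(3m^{2+\delta})^k/k!=m^{(1+4\delta+o(1))k}$.
\end{proof}

\subsection{DMI-clustering vs.\ Planted Clique}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We first prove hardness of approximation. Suppose that an algorithm as in the statement exists. Put $\delta=\varepsilon/7$. Given a graph on $N$ vertices, let $m=\lfloor N/\ln^3N\rfloor$ and $p=\lceil N^{1/2-\delta}\rceil/N$, so that $t=m^{1/2-\delta+o(1)}$. Let $H_{uv}=1$ for edges and $H_{uv}=-1$ for non-edges. Fix $L^2$ disjoint blocks of vertices. Each block consists of sets $I,J,T$ as above and a further set $U$ of size $m$.

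\emph{The test.} In each block, with fresh randomness, do the following.
\begin{enumerate}
\item Sample the sets $K_c$ and their signs for $c=2,\dots,m$. Sample uniform signs $\zeta_v$ for $v\in I\cup J$ and $\omega_\ell,\omega'_\ell$ for $\ell\in T$.
\item Draw independent signs $X_{i\ell}$ and $Y_{j\ell}$ with means
\[\mu\zeta_i\omega_\ell H_{i\ell}+\mu\sum_{c\ge2}Z_{ic}W_{c\ell}\qquad\text{and}\qquad
\mu\zeta_j\omega'_\ell H_{j\ell}+\mu\sum_{c\ge2}Z'_{jc}W'_{c\ell},\]
truncated to $[-1,1]$. Form the data points and run the algorithm on them.
\item For each piece $S$ of the output, form the matrix $B_S=(H_{i\ell}H_{j\ell})_{(i,j)\in S,\,\ell\in U}$. The block accepts if $\|B_S\|^2\ge L^2m$ for some piece.
\end{enumerate}
The test reports a clique if some block accepts. It runs in polynomial time.

\emph{Without a clique.} The pieces are independent of the edges that meet $U$. Given a piece $S$, the $m$ columns of $B_S$ are independent and have squared norm $|S|\le m$. Their second moment matrix is the identity, because $I$ and $J$ are disjoint. By matrix Chernoff and a union bound, the test errs with probability at most $L^2\cdot2m\cdot m(e/L^2)^{L^2}=o(1)$.

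\emph{With a clique.} The blocks use $o(N)$ vertices. By urn sampling, at a cost of $o(1)$ we may assume that each of them belongs to the clique independently with probability $p$. The blocks are then independent. Fix one block, and let $K_1$ be the part of the clique in $I\cup J\cup T$. Give index $1$ the signs $\zeta,\omega,\omega'$, restricted to $K_1$.

On $\mathcal G$ no truncation occurs, since $\mu(L+1)\le1$. Given all sets and signs, the entries $H_{v\ell}$ with $v\in I\cup J$ and $\ell\in T$ are independent. Their mean is $1$ if $v,\ell\in K_1$ and $0$ otherwise. Averaging over them, $X$ and $Y$ have independent entries with means $\mu ZW$ and $\mu Z'W'$. So, conditioned on $\mathcal G$, we have exactly the planted model.

By Lemma~\ref{lem:large}, with probability at least $2/3-o(1)$ the output has score at least
\[m^{(5/4-5\delta/2-1/4+7\delta-o(1))k}=m^{(1+9\delta/2-o(1))k}.\]
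By Lemma~\ref{lem:expose}, it thus exposes more than $\delta k$ indices with probability at least $2/3-o(1)$. Permuting the indices preserves the planted model and does not change the data. So all indices are equally likely to be exposed, and given $\mathcal G$, index $1$ is exposed with probability at least $(2/3-o(1))\delta k/m\ge\delta/(2L)$.

Except with probability $e^{-t/8}$, the set $U$ contains at least $t/2$ clique vertices. If it does and index $1$ is exposed, some $B_S$ has an all-ones submatrix with at least $m^{1/2+2\delta}$ rows and $t/2$ columns. Then $\|B_S\|^2\ge m^{1+\delta-o(1)}\ge L^2m$. So each block accepts with probability at least $\delta/(3L)$, and w.h.p.\ one of the $L^2$ blocks accepts. This contradicts the conjecture.

\medskip
Finally, we prove NP-hardness by a reduction from Max-Cut. Take a graph with $q$ vertices and edge set $\mathcal E$, and use $k=2q$ coordinates $(v,b)$ with $b=\pm1$. Each vertex $v$ gives a point $a_v$ with $a_v(v,\pm1)=2$, $a_v(u,b)=b$ for $uv\in\mathcal E$, and zeros elsewhere. Let $\beta=\sum_v\|a_v\|_1$. For each coordinate $c$, add a group of $\beta^3$ copies of $4e_c$. Every point has coordinate sum $4$, so we may take $\At=\eta A$ with $\eta=1/(4\beta^3)$. Group $c$ then has sum $e_c$.

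By Step 4 of Lemma~\ref{lem:round}, some optimal clustering keeps each group together. If the groups occupy only $k-s$ clusters with $s\ge1$, the score is at most the product of the $\ell_1$-norms of the cluster sums, which is at most $(2\eta\beta)^se^{\eta\beta}<1$. Otherwise, name the clusters after their groups, let $c(v)$ be the cluster of $a_v$, and put $M=\sum_ve_{c(v)}a_v^\top$. The score is $\det(\mathrm{Id}+\eta M)$. Since $|\tr M^j|\le\beta^j$,
\[\Big|\ln\det(\mathrm{Id}+\eta M)-\eta\tr M+\tfrac12\eta^2\tr M^2\Big|\le(\eta\beta)^3=\eta^2/4.\]
The integer $\tr M$ is at most $2q$, with equality exactly when each $c(v)$ has the form $(v,b_v)$. Since $\eta^2(\beta^2+1)<\eta$, such clusterings have score above $1$ and beat all those with smaller trace. For them, $\tr M^2=4q+2\sum_{uv\in\mathcal E}b_ub_v$. So $\ln\OPT$ is within $\eta^2/4$ of $2q\eta-\eta^2(2q+|\mathcal E|-2\,\mathrm{maxcut})$, which determines the size of the maximum cut.
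\end{proof}

\section{Conclusion and Discussion}

Legality, exact affine-invariance and a linear partition can all be obtained in polynomial time in every dimension, at a loss of $O(k^{1/4})$ per dimension in the DMI-score. Under the planted clique conjecture, no efficient algorithm achieves a smaller exponent.

Our tight lower bound concerns finding a clustering. It leaves open whether estimating $\OPT$ is equally hard, and whether the same bound follows from $\mathrm P\ne\mathrm{NP}$. It is also open whether a fixed point of k-cofactors can be found in polynomial time. For information elicitation, a useful next step is to identify models of crowd answers in which the optimum can be found exactly and efficiently.

\end{document}
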